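\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{cor}[defi]{Corollary}
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{remark}[defi]{Remark}
\newtheorem{ass}[defi]{Assumption}
\newtheorem{notat}[defi]{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xs}{x_{\mathrm{ss}}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of non-overshooting tracking for switched linear systems
with a rectified eigenstructure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Wulff, Honecker, Schmid
and Reger on non-overshooting set-point tracking under arbitrary switching.
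The subsystems are assumed to have a common steady state and a basis of jointly
assignable eigenvectors, each visible in at most one output. The eigenvalues are
real and negative, and those of each output are ordered alike in all subsystems.
One summation by parts shows that an output does not overshoot if the tail sums
of its modal coefficients have a common sign. This holds for any finite number
of subsystems and of modes per output. The statement in the original preprint
requires three conventions that its proof uses tacitly, and the removal of a null
set of initial states. We prove it in this form and show by an example that the
amendments are needed. The companion theorem on monotonic tracking follows from
the same formula for the error.
\end{abstract}

\section{Introduction}

Switched linear systems describe plants that move between several operating
regimes, as happens in automotive control, power electronics and communication
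networks. Switching among stable subsystems can cause instability, and a large
literature provides criteria that exclude this \cite{Lib03,Sho07}. One such
criterion is that the Hurwitz system matrices commute \cite{NB94}, as they do
when they share a basis of eigenvectors. In addition to stability, one often
wants the outputs to reach their set-points without overshoot.

For time-invariant systems this can be arranged by eigenstructure assignment.
Moore \cite{Moo76} characterised the eigenvectors that state feedback can
assign. In \cite{SN10} this freedom is used to leave only a few modes in each
output, and the resulting sums of exponentials are tested for a change of sign.
A sufficient test for any number of modes appears in \cite[Lemma~3.1]{Sch19},
and \cite{NTSF16} obtains monotonic tracking with one mode per output. For
switched systems, \cite{HGWTR24} achieves stability by \emph{rectification},
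that is, by assigning the same eigenvectors to all subsystems.

Wulff, Honecker, Schmid and Reger \cite{WHSR} combine these two approaches for
a pair of subsystems with at most three modes per output. Their main result
\cite[Theorem~36]{WHSR} gives an explicit set of initial states from which no
output overshoots under any switching signal.\footnote{All statements and
numbers quoted from \cite{WHSR} refer to the preprint of October 2024. We have
not compared it with the journal version.} The proof invokes a stability theorem
from \cite{HGWTR24} and two lemmas from \cite{SN10} on sums of two and of three
exponentials. It applies the lemmas between consecutive switches, and it needs
the invariance of the set of initial states to pass from one interval to the
next. The eigenvectors are selected by means of Rad\'o's theorem on independent
transversals.

Our proof needs none of these steps. In a common eigenvector basis, each
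component of the tracking error is a fixed linear combination of functions
$\phi_i(t)=\exp\int_0^t\lambda_{\sigma(\tau),i}\,d\tau$. If the eigenvalues are
ordered alike in all subsystems, then $0<\phi_1<\dots<\phi_d$ for $t>0$, however
the system switches. Summation by parts then gives the sign of the error at all
times at once. The existence of a basis under the dimension condition of
\cite{WHSR} reduces to extending a basis within a spanning set.

The tools are classical. The feedback is that of \cite{Moo76}, and selecting
common eigenvectors from a spanning set follows
\cite[Proposition~3.3]{HGWTR24}. For constant exponents, our sign criterion is
the simplest case of Laguerre's extension of Descartes' rule to partial sums,
whose proof by Abel summation is well known; see \cite{Jam06}. Our contribution
is to observe that this argument uses only the order of the $\phi_i$, so that it
survives switching, and that it accounts for the case distinctions in
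\cite{WHSR}.

Taken literally, \cite[Theorem~36]{WHSR} is false, so we prove an amended
statement. The eigenvectors must be independent and suitably scaled, and the
modal coefficients must be coordinates in this basis. The original proof already
uses these three conventions. In addition, a null set of initial states has to
be removed, and we determine this set exactly.

Section~\ref{sec:problem} fixes the setting and Section~\ref{sec:EA} constructs
the controller. Section~\ref{sec:main} contains the results on non-overshooting
and monotonic tracking. Section~\ref{sec:examples} illustrates the design and
justifies the amendments.

\section{Problem Definition}\label{sec:problem}

This section specifies the plant, the controller and the design goals.

\subsection{Switched system and control law}

Let $\mathcal I$ be a finite set; \cite{WHSR} treats $\mathcal I=\{1,2\}$.
Given $A_q\in\R^{n\times n}$ and $B_q\in\R^{n\times m}$ for $q\in\mathcal I$,
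and $C\in\R^{p\times n}$ with rows $c_1,\dots,c_p$, we study
\begin{equation}\label{eq:sys}
\dot x=A_{\sigma(t)}x+B_{\sigma(t)}u,\qquad y=Cx,\qquad x(0)=x_0 .
\end{equation}
A \emph{switching signal} $\sigma:[0,\infty)\to\mathcal I$ is piecewise
constant, with finitely many switches in each bounded interval. The controller
knows its current value and has the form
\begin{equation}\label{eq:law}
u=F_{\sigma(t)}x+G_{\sigma(t)},\qquad F_q\in\R^{m\times n},\quad G_q\in\R^m .
\end{equation}

\subsection{Set-point tracking}

Fix a reference $r\in\R^p$ and write $e=y-r$ for the tracking error.

\begin{defi}
The closed loop \eqref{eq:sys}--\eqref{eq:law} is \emph{GUAS} if the origin of
$\dot\xi=(A_{\sigma(t)}+B_{\sigma(t)}F_{\sigma(t)})\xi$ is globally uniformly
asymptotically stable under arbitrary switching. Suppose that $e(t)\to0$ from
$x_0$ for every switching signal. The tracking from $x_0$ is
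\emph{non-overshooting} if, for every switching signal and every $k$,
$\sgn e_k(t)$ is constant on $t>0$. It is \emph{monotonic} if, for every
switching signal, every $e_k$ is a monotonic function.
\end{defi}

As in \cite[Theorem~36]{WHSR}, a common steady state is taken as given.

\begin{ass}\label{ass:ss}
There are $\xs\in\R^n$ and $u_{q,\mathrm{ss}}\in\R^m$ such that $C\xs=r$ and
$A_q\xs+B_qu_{q,\mathrm{ss}}=0$ for all $q\in\mathcal I$.
\end{ass}

\section{Eigenstructure assignment for the switched system}\label{sec:EA}

In this section we select common eigenvectors, construct the controller and
solve the closed-loop equation. For $k\in\{0,1,\dots,p\}$ and a tuple
$\lambda=(\lambda_q)_{q\in\mathcal I}$ of reals, let
\[
\mathcal E_k(\lambda):=\bigl\{v\in\R^n:\ c_jv=0\text{ for all }j\ne k,\quad
(\lambda_qI-A_q)v\in\im B_q\text{ for all }q\in\mathcal I\bigr\}.
\]
Vectors in $\mathcal E_0(\lambda)$ are invisible in all outputs. For $k\ge1$,
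vectors in $\mathcal E_k(\lambda)$ are visible at most in output $k$. In
\cite{WHSR} this subspace is written as
$\im N_{1,(k)}(\lambda_1)\cap\im N_{2,(k)}(\lambda_2)$, and it is parametrised
as $\im P_{(k)}(\lambda_1,\lambda_2)$ for $\lambda$ in a generic set $G_{(k)}$.
We do not need the parametrisation.

\begin{defi}
A \emph{rectifying basis} with block sizes $d_0,\dots,d_p$ is a basis of $\R^n$
consisting of vectors
\[
v_{k,i}\in\mathcal E_k(\lambda_{k,i}),\qquad
k\in\{0,\dots,p\},\quad i\in\{1,\dots,d_k\},
\]
where each $\lambda_{k,i}=(\lambda_{q,k,i})_{q\in\mathcal I}$ is a tuple of
negative reals. The basis is \emph{ordered} if
\begin{equation}\label{eq:order}
\lambda_{q,k,1}<\dots<\lambda_{q,k,d_k}
\qquad\text{for all }q\in\mathcal I\text{ and }k\ge1 .
\end{equation}
\end{defi}

The dimension condition of \cite[Theorem~34]{WHSR} provides a rectifying basis,
though not necessarily an ordered one.

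\begin{lemma}\label{lem:basis}
Let $d_0+\dots+d_p=n$, let $\mathcal L_{q,k}$ be finite sets of negative reals,
and put $\mathcal L_k=\prod_{q}\mathcal L_{q,k}$ and
$\mathcal P_k=\sum_{\lambda\in\mathcal L_k}\mathcal E_k(\lambda)$. Suppose that
\begin{equation}\label{eq:rank}
\dim\Bigl(\mathcal P_0+\sum_{k\in S}\mathcal P_k\Bigr)=d_0+\sum_{k\in S}d_k
\qquad\text{for all }S\subset\{1,\dots,p\}.
\end{equation}
Then there is a rectifying basis with block sizes $d_0,\dots,d_p$ and
$\lambda_{k,i}\in\mathcal L_k$.
\end{lemma}

\begin{proof}
The set $U_k=\bigcup_{\lambda\in\mathcal L_k}\mathcal E_k(\lambda)$ spans
$\mathcal P_k$. By \eqref{eq:rank} for $S=\emptyset$, some $d_0$ vectors of
$U_0$ form a basis of $\mathcal P_0$. By \eqref{eq:rank} for $S=\{k\}$, some
$d_k$ vectors of $U_k$ extend it to a basis of $\mathcal P_0+\mathcal P_k$. The
$n$ vectors so chosen span $\mathcal P_0+\dots+\mathcal P_p$, which is $\R^n$ by
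\eqref{eq:rank} for $S=\{1,\dots,p\}$.
\end{proof}

Given a rectifying basis, choose $w_{q,k,i}$ with
$B_qw_{q,k,i}=(\lambda_{q,k,i}I-A_q)v_{k,i}$ and define the controller by
\begin{equation}\label{eq:FG}
F_qv_{k,i}:=w_{q,k,i},\qquad G_q:=u_{q,\mathrm{ss}}-F_q\xs .
\end{equation}
Expand the initial state in the basis, and define for a switching signal
$\sigma$ the functions $\phi_{k,i}$:
\begin{equation}\label{eq:alpha}
x_0-\xs=\sum_{k,i}\alpha_{k,i}v_{k,i},\qquad
\phi_{k,i}(t):=\exp\int_0^t\lambda_{\sigma(\tau),k,i}\,d\tau .
\end{equation}
For $k\ge1$ we call $\beta_{k,i}:=\alpha_{k,i}\,c_kv_{k,i}$ the \emph{modal
coefficients} of output $k$.

\begin{lemma}\label{lem:error}
Let Assumption~\ref{ass:ss} hold and let $\{v_{k,i}\}$ be a rectifying basis.
With the controller \eqref{eq:FG} the closed loop is GUAS, and for every
switching signal $x(t)\to\xs$ and
\begin{equation}\label{eq:error}
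e_k(t)=\sum_{i=1}^{d_k}\beta_{k,i}\,\phi_{k,i}(t),\qquad k\in\{1,\dots,p\}.
\end{equation}
\end{lemma}

\begin{proof}
By Assumption~\ref{ass:ss} and \eqref{eq:FG}, $\xi=x-\xs$ satisfies
$\dot\xi=(A_{\sigma(t)}+B_{\sigma(t)}F_{\sigma(t)})\xi$, and
$(A_q+B_qF_q)v_{k,i}=\lambda_{q,k,i}v_{k,i}$. Hence
\[
\xi(t)=\sum_{k,i}\alpha_{k,i}\,\phi_{k,i}(t)\,v_{k,i}.
\]
Let $V$ have the columns $v_{k,i}$ and let $\gamma=\min|\lambda_{q,k,i}|>0$.
Since $0<\phi_{k,i}(t)\le\exp(-\gamma t)$, we get
$\|\xi(t)\|\le\|V\|\,\|V^{-1}\|\exp(-\gamma t)\|\xi(0)\|$ with constants
independent of $\sigma$. This gives GUAS. Finally, $e_k=c_k\xi$ and
$c_kv_{j,i}=0$ for $j\ne k$, which gives \eqref{eq:error}.
\end{proof}

\section{Main Results: The shape of the tracking error}\label{sec:main}

We now read off the sign and the monotonicity of the error from
\eqref{eq:error}.

\begin{notat}
Real numbers have a \emph{common sign} if they are all $\ge0$ or all $\le0$.
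The \emph{tail sums} of $\beta\in\R^d$ are $s_i=\beta_i+\dots+\beta_d$ for
$1\le i\le d$. For a given rectifying basis, $\mathcal X$ is the set of all
$x_0\in\R^n$ such that, for each $k\ge1$, the tail sums of
$(\beta_{k,1},\dots,\beta_{k,d_k})$ have a common sign.
\end{notat}

\begin{theorem}[Non-overshooting outputs]\label{thm:main}
Let Assumption~\ref{ass:ss} hold and let $\{v_{k,i}\}$ be an ordered rectifying
basis. With the controller \eqref{eq:FG} the closed loop is GUAS, and the
tracking is non-overshooting from every $x_0\in\mathcal X$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:error}, only the sign of the error remains to be determined.
Fix $\sigma$ and $k\ge1$, and omit the index $k$ from $d_k$, $\beta_{k,i}$ and
$\phi_{k,i}$. Integrating \eqref{eq:order} gives
$0<\phi_1(t)<\dots<\phi_d(t)$ for all $t>0$. With $\phi_0:=0$, summation by
parts turns \eqref{eq:error} into
\begin{equation}\label{eq:abel}
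e_k(t)=\sum_{i=1}^{d}s_i\,\bigl(\phi_i(t)-\phi_{i-1}(t)\bigr).
\end{equation}
The differences are positive, and the constants $s_i$ have a common sign. So on
$t>0$ the function $e_k$ is positive throughout, negative throughout, or
identically zero.
\end{proof}

To recover the formulation of \cite{WHSR}, let $d_k\le3$ for $k\ge1$. Call
$a\in\R^{d}$ \emph{admitted} if $d\le1$, or if $d=2$ and $(a_1+a_2)a_2>0$, or if
$d=3$ and each of the following fails:
\begin{itemize}
\item[I.] $a_1a_2>0$, $\ a_1a_3<0$ and $|a_1+a_2|>|a_3|$;
\item[II.] $a_2a_3>0$, $\ a_1a_2<0$ and $|a_1|>|a_2+a_3|$;
\item[III.] $(a_2+a_3)a_3<0$.
\end{itemize}
These are the conditions of \cite[Notation~35]{WHSR}. Let $\mathcal X_0$ be the
set of all $x_0$ for which $(\alpha_{k,1},\dots,\alpha_{k,d_k})$ in
\eqref{eq:alpha} is admitted for each $k\ge1$.

\begin{cor}[{\cite[Theorem~36]{WHSR}, amended}]\label{cor:source}
In the setting of Theorem~\ref{thm:main}, let $d_k\le3$ and $c_kv_{k,i}=1$ for
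$k\ge1$. Then the tracking is non-overshooting from every
$x_0\in\mathcal X_0\cap\mathcal X$. This set contains every
$x_0\in\mathcal X_0$ such that $\alpha_{k,2}\alpha_{k,3}\ne0$ whenever $d_k=3$.
From every $x_0\in\mathcal X_0\setminus\mathcal X$, some output overshoots under
every switching signal.
\end{cor}

\begin{proof}
Here $\beta_{k,i}=\alpha_{k,i}$. The first claim is Theorem~\ref{thm:main}, and
the second is Lemma~\ref{lem:compare} in the Appendix. For
$x_0\in\mathcal X_0\setminus\mathcal X$, that lemma and \eqref{eq:error} give an
output with $e_k=a_1\phi_{k,1}+a_j\phi_{k,j}$, where $j\in\{2,3\}$ and
$(a_1+a_j)a_j<0$. Then $e_k(0)=a_1+a_j$, whereas $e_k(t)/\phi_{k,j}(t)\to a_j$
by \eqref{eq:order}. So $e_k$ changes sign.
\end{proof}

\begin{remark}\label{rem:amend}
Corollary~\ref{cor:source} amends the printed statement in four places.
\begin{itemize}
\item[(a)] The given vectors $v_{k,i}$ are linearly independent.
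\item[(b)] The $\alpha_{k,i}$ are the coordinates \eqref{eq:alpha}. In the
printed statement they are the coefficients of the orthogonal projection of
$x_0-\xs$ onto $\Span\{v_{k,1},\dots,v_{k,d_k}\}$.
\item[(c)] The vectors are scaled so that $c_kv_{k,i}=1$.
\item[(d)] The null set $\mathcal X_0\setminus\mathcal X$ is removed.
\end{itemize}
The proof in \cite{WHSR} uses (a)--(c): it inverts $V$, takes the
$\alpha_{k,i}$ from $V^{-1}\xi$, and uses them as the coefficients of the
outputs. Item (d) is a correction. Conversely, once the basis is given, we need
neither $n+p<2m$, right invertibility, stabilisability, feasibility of the block
sizes, the sets $G_{(k)}$, nor \eqref{eq:rank}, all of which are assumed there.
\end{remark}

The next result needs neither a given basis nor an ordering. Its last assertion
is \cite[Theorem~40]{WHSR}, with the steady state used in its proof made
explicit.

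\begin{theorem}[Monotonic outputs]\label{thm:mono}
Let Assumption~\ref{ass:ss} and the hypotheses of Lemma~\ref{lem:basis} hold.
Then there is a controller \eqref{eq:law} for which the closed loop is GUAS and
the tracking is monotonic and non-overshooting from a set of initial states with
non-empty interior. If $d_1=\dots=d_p=1$, this set is $\R^n$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:error} to the basis from Lemma~\ref{lem:basis}. Each
$\phi_{k,i}$ is positive and decreasing. So $e_k$ is monotonic and of constant
sign whenever $\beta_{k,1},\dots,\beta_{k,d_k}$ have a common sign. This holds
for all $k$ on an open orthant of the coordinates $\alpha_{k,i}$, and it is no
restriction if $d_k=1$.
\end{proof}

\begin{remark}
Let $d_1=\dots=d_p=1$. If the subsystems are right invertible, as assumed in
\cite{WHSR}, then GUAS and monotonic tracking from every $x_0$ can be achieved
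even without Assumption~\ref{ass:ss}, although the state need not settle at a
point. Indeed, the $F_q$ do not depend on $\xs$, so Lemma~\ref{lem:error} with
$r=0$ gives GUAS. With $\Lambda_q=\diag(\lambda_{q,1,1},\dots,\lambda_{q,p,1})$,
one checks on the basis that $C(A_q+B_qF_q)=\Lambda_qC$. The $q$-th closed-loop
transfer matrix is therefore $(sI-\Lambda_q)^{-1}CB_q$. State feedback preserves
right invertibility, so $CB_q$ has full row rank. Choosing $G_q$ with
$CB_qG_q=-\Lambda_qr$ gives $\dot e=\Lambda_{\sigma(t)}e$.
\end{remark}

\section{Examples}\label{sec:examples}

One small plant serves to illustrate Theorem~\ref{thm:main} and to justify
Remark~\ref{rem:amend}. Let $\mathcal I=\{1,2\}$, $n=4$, $m=3$, $p=1$, $r=0$,
$\xs=0$, and
\begin{equation}\label{eq:plant}
\dot x_1=x_{1+\sigma(t)},\qquad \dot x_2=u_1,\qquad \dot x_3=u_2,\qquad
\dot x_4=u_3,\qquad y=x_1 .
\end{equation}
With $v_0=(0,0,0,1)^\top$ we have, for all $a,b\in\R$,
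\[
\mathcal E_0(a,b)=\Span\{v_0\},\qquad
\mathcal E_1(a,b)=\Span\{v_0,\,(1,a,b,0)^\top\}.
\]
Take $(d_0,d_1)=(1,3)$ and $v_{0,1}=v_0$ with any negative eigenvalues. For the
output take $\lambda_{1,i}=(a_i,b_i)$ with $a_1<a_2<a_3<0$ and $b_1<b_2<b_3<0$,
and put $g_i=(1,a_i,b_i,0)^\top$. The vectors $v_0,g_1,g_2,g_3$ form an ordered
rectifying basis if and only if the three points $(a_i,b_i)$ are not collinear.

\subsection{A non-overshooting design}

Choose the points $(-3,-4)$, $(-2,-2)$, $(-1,-1)$ and $v_{1,i}=g_i$. The tail
sums belonging to an initial state $z$ are
\[
s_1=z_1,\qquad s_2=z_1-z_2+z_3,\qquad s_3=2z_1+2z_2-z_3 .
\]
By Theorem~\ref{thm:main}, no switching signal causes overshoot if these three
numbers have a common sign. This includes every initial state with $z_2=z_3=0$.

\subsection{Why the amendments are needed}

The plant \eqref{eq:plant} satisfies $n+p<2m$. Its subsystems are right
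invertible, and it is stabilisable by the design above. The block sizes $(1,3)$
are feasible in the sense of \cite{WHSR}, since the spaces $\mathcal E_0(a,b)$
and $\mathcal E_1(a,b)$ span spaces of dimensions $1$ and $4$ as $(a,b)$ varies.
Condition~\eqref{eq:rank} holds because the nine points $(a_i,b_j)$ are never
collinear. Each set $G_{(k)}$ omits only zeros of a non-zero polynomial. Thus,
for generic eigenvalues, all hypotheses of \cite[Theorem~36]{WHSR} are met.

\emph{Amendment (a).} Let $b_i=a_i-\delta$ with generic $a_i$ and $\delta>0$;
the hypotheses are still met. The spaces $\mathcal E_0$ and
$\mathcal E_1(a_i,b_i)$ all lie in the hyperplane $x_3=x_2-\delta x_1$. Hence no
choice of the $v_{k,i}$ is a basis. So (a) does not follow from the printed
hypotheses.

For the other amendments let the points $(a_i,b_i)$ be generic, hence not
collinear. We use the following obstruction. Suppose that initial states
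$z^\varepsilon$ satisfy
\begin{equation}\label{eq:obstruction}
z^\varepsilon_1<0\ \text{ for }\varepsilon>0,\qquad
z^\varepsilon\to z\ \text{ as }\varepsilon\downarrow0,\qquad z_1=0,\quad z_2>0 .
\end{equation}
Then \emph{no} controller \eqref{eq:law} avoids overshoot from all
$z^\varepsilon$. Indeed, for $\sigma\equiv1$ the solution from $z$ has $y(0)=0$
and $\dot y(0)=z_2>0$, so $y(t_1)>0$ for some $t_1>0$. By continuity the same
holds for the solution from $z^\varepsilon$ with small $\varepsilon$, which
starts with $y(0)<0$.

In each case below we drop one amendment and keep the other three. The states
$z^\varepsilon$ have admitted coefficients and satisfy \eqref{eq:obstruction},
so the resulting statement is false.

\emph{Amendment (b).} Let $v_{1,i}=g_i+a_iv_0$. These vectors span the
hyperplane with normal $z=(0,1,0,-1)^\top$. Take
$z^\varepsilon=z-\varepsilon(v_{1,1}+v_{1,2}+v_{1,3})$. Its orthogonal
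projection has the coefficients $(-\varepsilon,-\varepsilon,-\varepsilon)$, and
$z^\varepsilon_1=-3\varepsilon$.

\emph{Amendment (c).} Let $(v_{1,1},v_{1,2},v_{1,3})=(-g_1,g_2,g_3)$, and let
$z^\varepsilon$ have the coefficients $(1+2\varepsilon,1,\varepsilon)$ in these
vectors. Then $z^\varepsilon_1=-\varepsilon$ and $z=g_2-g_1$, so
$z_2=a_2-a_1>0$.

\emph{Amendment (d).} Let $v_{1,i}=g_i$, and let $z^\varepsilon$ have the
coefficients $(-1-\varepsilon,1,0)$. Again $z^\varepsilon_1=-\varepsilon$ and
$z=g_2-g_1$.

\section{Conclusion}

Given a common steady state and an ordered rectifying basis, stability and
non-overshooting tracking under arbitrary switching follow from the solution
formula \eqref{eq:error} and the identity \eqref{eq:abel}. The resulting test
asks for a common sign of the tail sums, whatever the number of modes or
subsystems. It covers every initial state of the amended theorem of \cite{WHSR}.
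The dimension condition \eqref{eq:rank} guarantees a rectifying basis, which
suffices for Theorem~\ref{thm:mono}. It does not guarantee an ordered basis with
the prescribed pairs of eigenvalues.

\section{Appendix}

The following lemma translates Conditions I--III into tail sums. It is needed
only for Corollary~\ref{cor:source}.

\begin{lemma}\label{lem:compare}
Let $a\in\R^d$ with $d\le3$ be admitted, and suppose that its tail sums do not
have a common sign. Then $d=3$, exactly one of $a_2,a_3$ is non-zero, and this
entry $a_j$ satisfies $(a_1+a_j)a_j<0$.
\end{lemma}

\begin{proof}
The case $d\le1$ is void, and for $d=2$ being admitted means $s_1s_2>0$. So
$d=3$. Suppose that $a_2a_3\ne0$. Replacing $a$ by $-a$ if necessary, let
$s_3=a_3>0$. Since III fails, $s_2\ge0$. Hence $s_1<0$, and so $a_1<0$. But
$s_1<0$ is then Condition~I if $a_2<0$ and Condition~II if $a_2>0$, a
contradiction. Thus $a_2a_3=0$, and the tail sums are $a_1+a_j$ followed by
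entries from $\{a_j,0\}$, where $a_j=a_2+a_3$. They lack a common sign only if
$(a_1+a_j)a_j<0$.
\end{proof}

\end{document}
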